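# Estimating second-order SimRank without the line graph: a sharp memory threshold for local algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract** Second-order proximity measures let a random surfer remember its previous node. The Monte Carlo method of Wu et al. for second-order SimRank and SimRank\* preprocesses every pair of consecutive edges, and its sample bound carries a factor $\kappa m$, where $\kappa$ is the maximum in-degree and $m$ is the number of edges. For the autoregressive model, we obtain the same type of exponential error bound after linear-time preprocessing. If the memory parameter $\alpha$ is below an explicit threshold $\alpha^*>1/2$, then on every weighted directed graph the factor $\kappa m$ is replaced by a PageRank overlap. The overlap is at most the number $n$ of nodes, and it is constant when all second-order PageRank values are $O(1/n)$. For decay factor $c$, the threshold is $1/(1+c)$ for SimRank and $1-c/2$ for SimRank\*. It is exact for local algorithms, which see the graph only by probing nodes. When $\alpha\ge\alpha^*$, their worst-case overhead at constant relative error is polynomial in $n$ on weighted graphs and $2^{\Theta(\sqrt{\log n})}$ on unweighted graphs.

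**Keywords** Second-order random walk · SimRank · Monte Carlo method · Local algorithm · Lower bound

## 1 Introduction

Many graph queries ask which nodes are close to a given node $q$. Wu et al. [17] defined versions of personalized PageRank, SimRank [9] and SimRank\* [19] in which each step depends on the last two nodes visited. They found these measures more accurate than the first-order ones in several applications.

Their main algorithmic guarantee concerns the second-order SimRank value $r_i$ of node $i$ with respect to $q$. With $\pi$ sampled meeting paths, the estimate $\tilde r_i$ of a truncated value $\hat r_i$ satisfies
$$\mathbb P[\tilde r_i-\hat r_i\le-\epsilon]\le\exp\Big(\frac{-\pi\epsilon^2}{2\kappa m r_i}\Big),$$
together with a similar upper tail bound [17, Theorem 14]. The same holds for SimRank\* [17, Theorem 18]. Preprocessing takes $O(\sigma\eta)$ time, where $\sigma$ counts the pairs of consecutive edges and $\eta$ is the truncation length.

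Consider, for example, an unweighted vertex-transitive graph of degree $d$, and suppose that we want this bound with $\kappa m$ replaced by 1. The guarantee above calls for $nd^2\pi$ samples after $O(nd^2\eta)$ preprocessing. Simulating surfers from every node [7] takes $O(n\pi)$ time. In the first order, backward sampling [15,16] reduces the dependence on $n$ to logarithmic factors. The obstacle in the second order is that a backward step from an edge involves the common in-neighbors of its endpoints.

We avoid this obstacle by tracing only every second node backward and generating the others forward. The cost is measured by the overlap $\Gamma_q=n\sum_w\mathrm{PP}_q(w)\mathrm{PR}(w)\le n$ of the second-order personalized and global PageRank vectors, at a suitable constant damping factor. In the example, $\Gamma_q=1$. Our contributions are the following.

1. For the autoregressive model, we estimate the untruncated values without bias and with the factor $\kappa m$ removed from the tail bounds. Preprocessing takes $O(n+m)$ expected time. If $\alpha<\alpha^*$, a query takes $O(\pi\Gamma_q)$ expected time on every weighted graph. On unweighted graphs, every $\alpha<1$ is allowed at the price of a factor $2^{O(\sqrt{\log n})}$ (Theorems 1 and 2).
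2. We obtain query time $O(\pi\Gamma_q)$ for node2vec walks with fixed parameters, again after linear preprocessing. We also obtain it for the truncated values of an arbitrary second-order walk, keeping the preprocessing time of [17] (Theorems 3 and 4).
3. For $\alpha\ge\alpha^*$, we prove that local algorithms must lose a factor $n^{\Omega(1)}$ on some weighted graphs and $2^{\Omega(\sqrt{\log n})}$ on some unweighted graphs (Theorem 5). Avoiding the polynomial loss by almost-linear preprocessing would yield almost-linear triangle detection in graphs of small polynomial degree (Theorem 6).

## 2 Related work

The closest work is [17]. Besides Monte Carlo methods, it gives deterministic algorithms whose time per query is at least proportional to $\sigma$. Later systems simulate second-order walks forward by rejection sampling [12,18], and our forward step is of that kind. Forward simulation suffices for the method of Fogaras and Rácz [7], which needs about $\pi$ walks from every node, either at query time or in an index.

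For first-order SimRank, SLING [13] stores approximate hitting probabilities. PRSim [16] achieves additive error $\epsilon$ in average time $O(n\sum_w\mathrm{PR}(w)^2\log n/\epsilon^2)$, with PageRank taken at damping factor $\sqrt c$. Randomized backward search [15] finds all personalized PageRank values above $\delta$ toward a target $q$ in time $\tilde O(n\mathrm{PR}(q)/\delta)$. We take from [15,16] the idea of an unbiased backward search whose cost is measured by PageRank. Applied directly to a second-order walk, those methods need the sorted adjacency lists of the line graph, which has $\sigma$ edges. Recent optimality results [3,4,6] also concern first-order walks. We know of no earlier PRSim-type bound for second-order walks with linear preprocessing.

Several of our tools are classical. Cutting a chain where it forgets its past goes back to [2,11], splitting weighted particles to [10], and sampling paths from precomputed marginals to [5]. Hiding an edge swap is a standard step in local lower bounds; see [3]. The new ingredients are the sampler of Sect. 4 and the graphs of Sect. 6, which meet at the same threshold.

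## 3 The second-order proximity measures

Table 1 lists the main symbols. The graph $G(V,E)$ is directed, has positive edge weights, and may have loops. A surfer that must leave a node without out-edges disappears. As in [17], the edges are oriented so that SimRank surfers walk forward.

**Table 1** Main symbols

| Symbol | Meaning |
|---|---|
| $I_i,\ O_i$ | In-neighbors and out-neighbors of $i$ |
| $n,\ m,\ \sigma$ | Numbers of nodes, edges and pairs of consecutive edges |
| $p_{i,j},\ \mathbf P$ | First-order transition probability (0 for a non-edge) and its matrix |
| $p_{i,j,k}$ | Probability of moving to $k$ after the edge $(i,j)$ |
| $\mathbf Q_t$ | Node-to-node matrix of $t$ second-order steps |
| $\mathbf q,\ \mathbf 1$ | Indicator vector of $q$; all-ones vector |
| $\rho,\ \bar\rho$ | $\alpha/(1-\alpha)$; $\max\{1,\rho\}$ |

Operations on real numbers and uniform random draws have unit cost. Hidden constants may depend on $c,\alpha\in(0,1)$ and on the damping factor $\zeta$ below. Logarithms written $\log$ have base 2.

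### 3.1 The autoregressive model

For $(i,j),(j,k)\in E$, the autoregressive model [17, Eq. (3)] sets
$$p_{i,j,k}=\frac{(1-\alpha)p_{j,k}+\alpha p_{i,k}}{Z_{i,j}},\qquad Z_{i,j}=1-\alpha+\alpha\sum_{l\in O_j}p_{i,l}\in[1-\alpha,1].$$
We use this model everywhere except in Sect. 5.3. A surfer takes its first step according to $\mathbf P$. Let $[\mathbf Q_t]_{i,j}$ be the probability that a surfer started at $i$ is at $j$ after $t$ steps.

**Lemma 1** *For all $e,s\ge0$, we have $\mathbf P^e\mathbf Q_s\le(1-\alpha)^{-e}\mathbf Q_{s+e}$ entrywise.*

*Proof* By induction it suffices to take $e=1$. The case $s=0$ holds because $\mathbf Q_1=\mathbf P$. For $s\ge1$, a path $z_0,\dots,z_{s+1}$ contributes the same product to $\mathbf P\mathbf Q_s$ and to $\mathbf Q_{s+1}$, except that $p_{z_1,z_2}$ is replaced by $p_{z_0,z_1,z_2}\ge(1-\alpha)p_{z_1,z_2}$. □

### 3.2 A common form for the measures

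We treat second-order SimRank (SR) in the linear form of [17, Eq. (19)], second-order SimRank\* (SS) [17, Eq. (28)], and second-order personalized PageRank from $i$ to the target $q$ (TP). Each has the form
$$r_i=\sum_{a,b\ge0}\omega(a,b)\,[\mathbf Q_b\mathbf Q_a^{\mathsf T}\mathbf q]_i \tag{1}$$
for the probability distribution $\omega$ in Table 2.

**Table 2** The measures and their parameters

| | $\omega(a,b)$ | $\beta$ | $\alpha^*=1/(1+\beta)$ | $\zeta_x$ |
|---|---|---|---|---|
| SR | $(1-c)c^b$ if $a=b$, else 0 | $c$ | $1/(1+c)$ | $\sqrt{cx}$ |
| SS | $(1-c)\binom{a+b}{a}(c/2)^{a+b}$ | $c/(2-c)$ | $1-c/2$ | $c(1+x)/2$ |
| TP | $(1-c)c^b$ if $a=0$, else 0 | $c$ | $1/(1+c)$ | $cx$ |

For $x\ge1$, we have
$$\sum_a\omega(a,b)=(1-\beta)\beta^b,\qquad \omega(a,b)x^b\le\zeta_x^{a+b},\qquad \zeta_x<1\iff\beta x<1. \tag{2}$$
For SS, the first two relations follow from the negative binomial series and the binomial theorem. The other cases are immediate. Note that $\alpha<\alpha^*$ is equivalent to $\beta\bar\rho<1$.

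### 3.3 Accuracy and cost

**Definition 1** A random variable $\tilde r$ is a *$\pi$-accurate* estimate of $r\ge0$ if $\mathbb E[\tilde r]=r$ and, for every $\epsilon>0$,
$$\mathbb P[\tilde r-r\le-\epsilon]\le\exp\Big(\frac{-\pi\epsilon^2}{2r}\Big),\qquad \mathbb P[\tilde r-r\ge\epsilon]\le\exp\Big(\frac{-\pi\epsilon^2}{2r+\epsilon}\Big).$$

The guarantee of [17] gives this accuracy, for the truncated values, with $\kappa m\pi$ samples.

For $\zeta\in(0,1)$, let $\mathrm{PP}_i(w)=(1-\zeta)\sum_t\zeta^t[\mathbf Q_t]_{i,w}$ and $\mathrm{PR}(w)=\frac1n\sum_i\mathrm{PP}_i(w)$. Writing $\Lambda(a,u)=\mathbf 1^{\mathsf T}\mathbf Q_u\mathbf Q_a^{\mathsf T}\mathbf q$, we define
$$\Gamma_q(\zeta)=n\sum_w\mathrm{PP}_q(w)\mathrm{PR}(w)=(1-\zeta)^2\sum_{a,u\ge0}\zeta^{a+u}\Lambda(a,u). \tag{3}$$
Thus $(1-\zeta)^2\le\Gamma_q(\zeta)\le n\max_w\mathrm{PR}(w)\le n$. The average of $\Gamma_q(\zeta)$ over $q$ is $n\sum_w\mathrm{PR}(w)^2$.

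## 4 Decomposing a path into runs

In the preprocessing stage, we store the edges and their first-order probabilities in a hash table. For each node $j$, we compute $\sum_i p_{i,j}$ and build two alias tables [14]. One draws $k\in O_j$ with probability $p_{j,k}$, and the other draws $i\in I_j$ with probability proportional to $p_{i,j}$. This takes $O(n+m)$ space and expected time.

### 4.1 Splitting the transition probability

**Algorithm 1** Step$(i,j)$, for $(i,j)\in E$ and $O_j\ne\emptyset$

1. With probability $1-\alpha$, draw $k$ from $p_{j,\cdot}$ and return $(k,\text{fresh})$.
2. Otherwise, draw $k$ from $p_{i,\cdot}$. If $k\in O_j$, return $(k,\text{memory})$. If not, go to line 1.

Each trial succeeds with probability $Z_{i,j}\ge1-\alpha$. Put $\xi_{i,j}=(1-\alpha)/Z_{i,j}$. For $k\in O_j$, the two possible outputs have probabilities $\xi_{i,j}p_{j,k}$ and $\rho\xi_{i,j}p_{i,k}$, whose sum is $p_{i,j,k}$.

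Fix a cutoff $C\ge0$ and let $B=1+\rho C$. Define
$$\psi_{i,j,k}=\begin{cases}\rho\,\xi_{i,j}\,p_{i,k},&\text{if }(i,j),(j,k)\in E\text{ and }p_{i,k}>Cp_{j,k},\\0,&\text{otherwise.}\end{cases}$$
For $(i,j),(j,k)\in E$, define $\phi_{i,j,k}$ by
$$p_{i,j,k}=\phi_{i,j,k}\,p_{j,k}+\psi_{i,j,k}. \tag{4}$$
We also set $\phi_{i,j,*}=1$, where the symbol $*$ marks the end of a path.

**Lemma 2** *We have $0\le\phi_{i,j,k}\le B$. Given $(i,j)\in E$, each of the following takes $O(1)$ expected time:*

*(i) for $k\in O_j\cup\{*\}$, tossing a coin with success probability $\phi_{i,j,k}/B$;*

*(ii) for $k\in O_i$, tossing a coin with success probability $\psi_{i,j,k}/(\rho p_{i,k})$;*

*(iii) returning each node $k$ with probability $\psi_{i,j,k}/\alpha$, and failing otherwise.*

*Proof* Algorithm 1 returns the label "fresh" with probability $\xi_{i,j}$, so we can toss a coin with this bias.

For (i), the case $k=*$ is trivial. Otherwise $\phi_{i,j,k}/\xi_{i,j}$ equals 1 if $p_{i,k}>Cp_{j,k}$, and equals $1+\rho p_{i,k}/p_{j,k}$ if not. This is a known number in $[1,B]$, so one more independent coin suffices.

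For (ii), the probability is 0 or $\xi_{i,j}$, and table lookups tell us which.

For (iii), fail if $O_j=\emptyset$. Otherwise run Algorithm 1 with its first trial forced to use line 2. Every memory output requires that choice, so its probability is multiplied by $1/\alpha$. Return $k$ if the output is $(k,\text{memory})$ and $p_{i,k}>Cp_{j,k}$. □

### 4.2 Runs and spines

**Definition 2** A *run* of length $\ell\ge1$ is a path $z=(z_0,\dots,z_\ell)$, possibly with repeated nodes, whose weight
$$\mathrm{wt}(z)=p_{z_0,z_1}\prod_{s=2}^{\ell}\psi_{z_{s-2},z_{s-1},z_s}$$
is positive. Put $h=\lceil\ell/2\rceil$. The *spine* $(v_0,\dots,v_h)$ of the run is $(z_0,z_2,z_4,\dots,z_\ell)$ for even $\ell$, and $(z_0,z_1,z_3,\dots,z_\ell)$ for odd $\ell$.

Since $\psi_{i,j,k}>0$ implies $(i,k)\in E$, a spine is itself a path of $G$. It can therefore be traced backward with first-order tables. Algorithm 2 supplies the missing nodes.

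**Algorithm 2** Complete$(\ell;v_0,\dots,v_h)$

1. Put $v_0,\dots,v_h$ in the spine positions of $z$. If $\ell$ is even, draw $z_1$ from $p_{z_0,\cdot}$.
2. For $s=2,\dots,\ell$, let $(i,j)=(z_{s-2},z_{s-1})$. If $\ell-s$ is even, toss the coin of Lemma 2(ii) with $k=z_s$. Otherwise draw $z_s$ by Lemma 2(iii). Abort at the first failure.
3. Return $z$.

**Lemma 3** *Let $K_\ell=\rho^{\lfloor\ell/2\rfloor}\alpha^{h-1}$. Given a path $v=(v_0,\dots,v_h)$, Algorithm 2 takes $O(\ell)$ expected time. It returns each run $z$ of length $\ell$ with spine $v$ with probability*
$$\frac{\mathrm{wt}(z)}{K_\ell\prod_{e=1}^hp_{v_{e-1},v_e}},$$
*and otherwise aborts.*

*Proof* Success at position $s$ ensures that $(z_{s-1},z_s)\in E$, so every call to Lemma 2 is valid. Line 2 tosses $\lfloor\ell/2\rfloor$ coins. Each contributes its factor $\psi$, divided by $\rho$ and by the probability of one spine edge. It also makes $h-1$ draws, each contributing $\psi/\alpha$.

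For even $\ell$, the coins account for all spine edges, and line 1 contributes $p_{z_0,z_1}$. For odd $\ell$, they account for all but $(v_0,v_1)=(z_0,z_1)$, whose probability cancels in the stated ratio. □

The threshold comes from the identity
$$K_\ell(1-\alpha)^{-h}=\rho^{\ell-1}/(1-\alpha). \tag{5}$$
Together with Lemma 1, it will bound the overhead for a run of length $\ell$ by $O(\rho^\ell)$, while the measure discounts that length by $\beta^\ell$.

## 5 Computing algorithms

We first analyze a general branching process and then apply it to runs.

### 5.1 A Poisson branching process

Consider a countable acyclic digraph of *states*, each with finitely many descendants. An arc has a weight $W(x,y)\ge0$, and the weight of a path is the product of its arc weights. A state $x$ has a *mass* $g(x)>0$ and an initial weight $\nu(x)\ge0$, where $\sum_x\nu(x)/g(x)<\infty$.

The process starts with $\mathrm{Poisson}(\nu(x)/g(x))$ particles at each state $x$. A particle at $x$ has mass $g(x)$ and produces $\mathrm{Poisson}(W(x,y)g(x)/g(y))$ children at each successor $y$. All these draws are independent.

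Let $\bar\nu(y)$ be the sum, over paths ending at $y$, of the path weight times the initial weight of its first state. The masses telescope along a path, so the expected number of particles at $y$ is $\bar\nu(y)/g(y)$.

**Lemma 4** *Let $\mathcal T$ be a set of states without successors, and let $f(x)$ be the total weight of the paths from $x$ to $\mathcal T$, with $f=1$ on $\mathcal T$. Suppose that the sum of $g(x)f(x)$ along every path is at most $1/\pi$. Then the total mass $\mathbb S$ of the particles in $\mathcal T$ is a $\pi$-accurate estimate of $\mu=\sum_x\nu(x)f(x)$.*

*Proof* Let $\mathbb S_x$ be the mass contributed by one particle at $x$ and its descendants. Put $\mu_x=g(x)f(x)$, and let $\tau_x\le1/\pi$ be the largest sum of these numbers along a path starting at $x$. We claim that, for $0\le\lambda<2\pi$,
$$\mathbb E[\mathbb S_x]=\mu_x,\qquad \mathbb E[\mathbb S_x^2]\le\mu_x\tau_x,\qquad \mathbb E[e^{\lambda\mathbb S_x}]-1\le\frac{\lambda\mu_x}{1-\lambda\tau_x/2}. \tag{6}$$

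We use induction on the length of the longest path from $x$. If $x$ has successors, then $\mathbb S_x$ is a compound Poisson sum with rates $R_y=W(x,y)g(x)/g(y)$. Its mean is $\sum_yR_y\mu_y=\mu_x$, its variance is $\sum_yR_y\mathbb E[\mathbb S_y^2]$, and $\ln\mathbb E[e^{\lambda\mathbb S_x}]=\sum_yR_y(\mathbb E[e^{\lambda\mathbb S_y}]-1)$. Since $\tau_y\le\tau_x-\mu_x$, we get
$$\mathrm{Var}[\mathbb S_x]\le\mu_x(\tau_x-\mu_x),\qquad \ln\mathbb E[e^{\lambda\mathbb S_x}]\le s:=\frac{\lambda\mu_x}{1-\lambda(\tau_x-\mu_x)/2}.$$
These inequalities also hold if $x$ has no successors, because then $\mathbb S_x=\mu_x=\tau_x$. From $\lambda\tau_x<2$ we obtain $s<2$. Comparing power series gives
$$e^s-1\le\frac{s}{1-s/2}=\frac{\lambda\mu_x}{1-\lambda\tau_x/2},$$
which proves (6).

The variable $\mathbb S$ is a compound Poisson sum with rates $\nu(x)/g(x)$, so its mean is $\mu$. We may assume $\mu>0$. By (6) and the inequality $e^{-y}\le1-y+y^2/2$ for $y\ge0$,
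$$\ln\mathbb E[e^{-\lambda(\mathbb S-\mu)}]\le\frac{\lambda^2\mu}{2\pi}\quad(\lambda\ge0),\qquad \ln\mathbb E[e^{\lambda(\mathbb S-\mu)}]\le\frac{\lambda^2\mu}{2\pi-\lambda}\quad(0\le\lambda<2\pi).$$
Markov's inequality, with $\lambda=\pi\epsilon/\mu$ and $\lambda=2\pi\epsilon/(2\mu+\epsilon)$ respectively, gives the two tail bounds. □

### 5.2 The Monte Carlo method

Let $\ell_{\max}\le\infty$ be an upper bound on the length of a run. We use three kinds of states.

- A *start state* $[b,w]$ has initial weight $\sum_a\omega(a,b)[\mathbf Q_a]_{q,w}$. All other initial weights are zero.
- A *junction* $(t,j,k)$, with $t\ge0$ and $k\in O_j\cup\{*\}$, describes a surfer that is at $j$ at time $t$ and then moves to $k$ or ends. Its level is $3t$.
- A *spine state* $(t,k,\ell;v_e,\dots,v_h)$ holds a path, intended as the last part of the spine of a run that ends at the junction $(t,v_h,k)$. Here $1\le\ell\le\min\{t,\ell_{\max}\}$ and $0\le e\le h=\lceil\ell/2\rceil$. Its level is $3(t-\ell)+e+1$.

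There are four kinds of arcs.

- **(A1)** The state $[b,w]$ leads to $(b,w,*)$ with weight 1.
- **(A2)** The junction $(t,j,k)$ leads to $(t,k,\ell;j)$ with weight $BK_\ell$, for every allowed $\ell$.
- **(A3)** A spine state with $e\ge1$ leads to each state obtained by prepending some $v_{e-1}\in I_{v_e}$, with weight $p_{v_{e-1},v_e}$.
- **(A4)** For a spine state with $e=0$, an *attempt* runs Algorithm 2 and then tosses a coin with bias $\phi_{z_{\ell-1},z_\ell,k}/B$. If both succeed, it yields the junction $(t-\ell,z_0,z_1)$. The weight of the arc to a junction is the probability that an attempt yields it.

Levels strictly decrease along (A2)–(A4), since $h+1<3\ell$. Start states have mass $1/(2\pi B)$. States at level $l$ have mass
$$\frac{1}{2\pi B(l+1)(l+2)}.$$

Algorithm 3 simulates this process. In each line, $g$ is the mass of the current particle and $g'$ is the mass of the children being generated.

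**Algorithm 3** The Monte Carlo algorithm for SR, SS and TP

**Input:** query node $q$, accuracy $\pi\ge1$, cutoff $C$, bound $\ell_{\max}$

**Output:** the nonzero entries of $\tilde{\mathbf r}$

1. Repeat $\mathrm{Poisson}(2\pi B)$ times: draw $(a,b)$ from $\omega$ and walk $a$ steps from $q$. If the surfer survives and ends at $w$, create a particle at $[b,w]$.
2. Process each particle, including every new child, according to its state.
   - Start state or junction with $t\ge1$: for each outgoing arc, of weight $W$, create $\mathrm{Poisson}(Wg/g')$ children.
   - Spine state with $e\ge1$: create $\mathrm{Poisson}((g/g')\sum_up_{u,v_e})$ children. Each prepends a node drawn from the in-neighbor table of $v_e$.
   - Spine state with $e=0$: make $\mathrm{Poisson}(g/g')$ attempts and create a child for each success.
   - Junction $(0,i,k)$: add $g$ to $\tilde r_i$.

By Poisson thinning, the numbers of particles created at different states are independent and have the laws required in Sect. 5.1.

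**Theorem 1** *For every cutoff $C\ge0$ and every node $i$, the output $\tilde r_i$ of Algorithm 3 is a $\pi$-accurate estimate of $r_i$.*

*Proof* Let $\mathcal T_i$ consist of the junctions $(0,i,\cdot)$, and let $f_i(x)$ be the total weight of the paths from $x$ to $\mathcal T_i$. By Lemma 3, the factors $B$, $K_\ell$ and $\prod_ep_{v_{e-1},v_e}$ cancel along (A2)–(A4). Hence, for $t\ge1$,
$$f_i(t,j,k)=\sum_{\ell=1}^{t}\ \sum_{z}\mathrm{wt}(z)\,\phi_{z_{\ell-1},j,k}\,f_i(t-\ell,z_0,z_1), \tag{7}$$
where $z$ ranges over the runs of length $\ell$ that end at $j$.

Now substitute (4) into the probability of a $t$-step path from $i$, and expand the product. Each nonzero term cuts the path into runs. It equals the product of their weights and of one factor $\phi$ for each cut. Iterating (7) produces exactly these terms, multiplied by the final factor $\phi$. If $\mathbb X_s$ denotes the position at time $s$ of the surfer from $i$, it follows that
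$$f_i(t,j,k)=\sum_{u\in I_j}\mathbb P[\mathbb X_{t-1}=u,\ \mathbb X_t=j]\,\phi_{u,j,k}.$$
Consequently, for all $t\ge0$,
$$f_i(t,j,*)=[\mathbf Q_t]_{i,j},\qquad f_i(t,j,k)\le B[\mathbf Q_t]_{i,j}. \tag{8}$$
By (1), $\sum_x\nu(x)f_i(x)=r_i$.

The arcs leaving a spine state with $e=0$ have total weight at most 1, and all lead to junctions $(t-\ell,v_0,\cdot)$. So $f_i\le B[\mathbf Q_{t-\ell}]_{i,v_0}$ at that state. Induction on $e$ gives $f_i\le B[\mathbf Q_{t-\ell}\mathbf P^e]_{i,v_e}$ at every spine state. These matrices are substochastic, so $f_i\le B$ at all states.

A path contains at most one start state and at most one state of each level. The sum of $gf_i$ along it is therefore at most
$$\frac1{2\pi}\Big(1+\sum_{l\ge0}\frac1{(l+1)(l+2)}\Big)=\frac1\pi.$$
Lemma 4 now applies. □

*Time complexity:* The next theorem is our main upper bound.

**Theorem 2** *After $O(n+m)$ expected preprocessing time, Algorithm 3 with a suitable cutoff has the following expected running time for each of SR, SS and TP.*

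*(a) If $\alpha<\alpha^*$, the time is $O(\pi\,\Gamma_q(\zeta_{\bar\rho}))$ on every weighted graph.*

*(b) For every $\alpha\in(0,1)$, the time is $R^2\,2^{O(\sqrt{\log n})}\,\pi\,\Gamma_q(\zeta_1)$, where $R$ is the largest ratio between the weights of two edges leaving the same node. On unweighted graphs, $R=1$.*

*Proof* Line 1 and the start states cost $O(\pi B)$, apart from the creation of children, because $a+b$ has constant mean. A Poisson variable can be drawn in expected time proportional to one plus its mean. We charge the creation of each child to that child, and we store spines as linked lists with shared tails. At a complete spine, $g/g'\le1$ and an attempt costs $O(\ell)$.

Thus a particle whose state has time index $t$ costs $O(t+1)$ in expectation. Its level is at most $3t$, so its inverse mass is $O(\pi B(t+1)^2)$. The expected time is therefore
$$O\Big(\pi B\Big(1+\sum_x(t(x)+1)^3\,\bar\nu(x)\Big)\Big), \tag{9}$$
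where $x$ ranges over junctions and spine states.

Fix $(a,b)$, and consider the part of $\bar\nu$ due to this term of the initial weights. Subtracting $t$ from all time indices maps the paths from $(b,w,*)$ to the junctions $(t,j,\cdot)$ bijectively onto the paths from $(b-t,w,*)$ to $\mathcal T_j$. It preserves weights. By (8), the junctions $(t,j,\cdot)$ together receive
$$\omega(a,b)\,[\mathbf Q_{b-t}\mathbf Q_a^{\mathsf T}\mathbf q]_j.$$

Group the spine states by $t$, $\ell$ and the number $e'=h-e$ of prepended nodes. Put $u=b-t+e'$. By Lemma 1 and (5), such a group receives
$$\omega(a,b)\,BK_\ell\,\mathbf 1^{\mathsf T}\mathbf P^{e'}\mathbf Q_{b-t}\mathbf Q_a^{\mathsf T}\mathbf q\ \le\ \omega(a,b)\,B\,\frac{\rho^{\ell-1}}{1-\alpha}\,\Lambda(a,u).$$
The junctions with time index $t$ form one more group, with $e'=0$, which receives $\omega(a,b)\Lambda(a,u)$.

Since $e'\le\lceil t/2\rceil$, we have $0\le u\le b$ and $t\le2(b-u)+1$. For given $b$ and $u$, the value of $t$ determines $e'$, so there are $O((b-u+1)^2)$ groups. The sum in (9) is thus
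$$O\Big(B\sum_{a,b}\omega(a,b)\,\bar\rho^{\min\{b,\ell_{\max}\}}\sum_{u=0}^b(b-u+1)^5\Lambda(a,u)\Big).$$
Suppose that some $A\ge1$ and some constant $\zeta<1$ satisfy
$$\omega(a,b)\,\bar\rho^{\min\{b,\ell_{\max}\}}\le A\zeta^{a+b}\quad\text{for all }a,b. \tag{10}$$
We have $\sum_{b\ge u}\zeta^b(b-u+1)^5=O(\zeta^u)$. By (3) and $\Gamma_q(\zeta)\ge(1-\zeta)^2$, the expected time is then $O(AB^2\pi\,\Gamma_q(\zeta))$.

For (a), take $C=0$ and $\ell_{\max}=\infty$. Then $B=1$, and (2) gives (10) with $A=1$ and $\zeta=\zeta_{\bar\rho}<1$.

For (b), take $C=R\,2^{\sqrt{\log n}}$. For a node $i$ with out-edges, let $\bar p_i=\max_kp_{i,k}\in[1/n,1]$. If $\psi_{i,j,k}>0$, then
$$\bar p_i\ge p_{i,k}>Cp_{j,k}\ge2^{\sqrt{\log n}}\,\bar p_j.$$
A run of length $\ell$ contains $\ell-1$ consecutive decreases of this kind. We may therefore take $\ell_{\max}=1+\lfloor\sqrt{\log n}\rfloor$. Now (10) holds with $A=\bar\rho^{\ell_{\max}}$ and $\zeta=\zeta_1$, and $B=O(R\,2^{\sqrt{\log n}})$. □

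For $\epsilon,\delta,p_f\in(0,1]$, choose $\pi=3\ln(2n/p_f)/(\epsilon^2\delta)$. Theorem 1 and a union bound show that, with probability at least $1-p_f$,
$$|\tilde r_i-r_i|\le\epsilon\max\{r_i,\delta\}\quad\text{for all }i. \tag{11}$$

When $\alpha\le1/2$, which includes the default $\alpha=0.2$ of [17], the damping factor for SR is $\sqrt c$. Taking $\delta=1$ and averaging over $q$ then gives the expression in the PRSim bound [16], with second-order PageRank in place of first-order PageRank. For TP, only $a=0$ occurs in the proof, so $\Gamma_q$ may be replaced by $n\mathrm{PR}(q)$, as in [15].

### 5.3 Other transition models

In node2vec [8], $p_{i,j,k}$ is proportional to $\chi_{i,j,k}p_{j,k}$. After scaling, the bias $\chi_{i,j,k}$ lies in a fixed interval $[\chi_0,1]$ with $\chi_0>0$.

**Theorem 3** *Fix $\chi_0>0$, and suppose that the biases can be evaluated in constant time. After $O(n+m)$ expected preprocessing time, $\pi$-accurate estimates of all $r_i$ can be computed in expected time $O(\pi\,\Gamma_q(\zeta_1))$.*

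*Proof* Put $Z_{i,j}=\sum_k\chi_{i,j,k}p_{j,k}$. Then (4) holds with $\psi=0$ and $\phi_{i,j,k}=\chi_{i,j,k}/Z_{i,j}$. Take $B=1/\chi_0$, $\ell_{\max}=1$ and $K_1=1$.

To make a forward step, draw $k$ from $p_{j,\cdot}$ and a uniform $y\in[0,1]$ until $y\le\chi_{i,j,k}$. The accepted trial has $y\le\chi_0$ with probability $\chi_0/Z_{i,j}$. For any given $k$, combining this event with an independent coin of bias $\chi_{i,j,k}$ gives the coin of Lemma 2(i). The other two operations of Lemma 2 are never needed.

Lemma 1 holds with $\chi_0$ in place of $1-\alpha$. The proofs of Theorems 1 and 2 now apply, with the constant $1/\chi_0$ in place of (5). □

If the probabilities come from network flow data, they may be arbitrary. Let $\hat r_i$ be the sum (1) restricted to $b\le\eta$, where $\eta\ge1$.

**Theorem 4** *Let the probabilities $p_{i,j,k}$ be given explicitly, and fix $\zeta\in(\zeta_1,1)$. After preprocessing in $O((n+m+\sigma)\eta)$ time and space, $\pi$-accurate estimates of all $\hat r_i$ can be computed in expected time $O(\pi\,\Gamma_q(\zeta))$.*

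*Proof* We sample backward from stored marginals, as in [5,17]. For times up to $\eta$, compute
$$y_1(i,j)=p_{i,j},\qquad y_{t+1}(j,k)=\sum_iy_t(i,j)\,p_{i,j,k}.$$
Also compute $x_b(w)=\sum_jy_b(j,w)=\sum_i[\mathbf Q_b]_{i,w}$ for $b\ge1$, and put $x_0(w)=1$. Build an alias table for the summands of each $y_{t+1}(j,k)$ and of each $\sum_jy_b(j,w)$, as well as tables for forward steps.

Starting at $(b,w)$, follow these tables backward. The probabilities telescope, so in $O(b+1)$ time we reach $i$ with probability $[\mathbf Q_b]_{i,w}/x_b(w)$.

Now use a process in which each start state $[b,w]$ with $b\le\eta$ leads directly to a terminal state $i$, with weight $[\mathbf Q_b]_{i,w}$. Give every state mass $1/(2\pi)$. Lemma 4 applies, because $f\le1$ and a path has at most two states. A particle at $[b,w]$ is processed by drawing $\mathrm{Poisson}(x_b(w))$ backward paths. The expected time is
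$$O\Big(\pi+\pi\sum_{a,b}\omega(a,b)(b+1)\Lambda(a,b)\Big).$$
By (2), $\omega(a,b)(b+1)=O(\zeta^{a+b})$, and (3) gives the result. □

## 6 Lower bounds

A *$\delta$-query* asks for a sparse vector that satisfies (11) with $\epsilon=1/4$, with probability at least $2/3$. For $\alpha<\alpha^*$, Algorithm 3 answers it in expected time $O(\Gamma_q\log n/\delta)$.

In all graphs of this section, the only edge leaving $q$ is a loop. Let $T$ be the time at which a surfer first reaches $q$, with $T=\infty$ if it never does. Write $\mathbb E_i$ for expectation over a surfer started at $i$. By (1)–(3), for all three measures,
$$r_i=\mathbb E_i[\beta^T],\qquad \Gamma_q(\zeta)=\sum_i\mathbb E_i[\zeta^T]. \tag{12}$$

For any $\alpha$, time $\Omega(\Gamma_q/\delta)$ can be needed just to write the answer. Take $N$ nodes that each move to $q$ with probability $p\ge1/N$, and otherwise to a node without out-edges. For $\delta=\beta p$, the answer has at least $N=\Theta(\Gamma_q/\delta)$ nonzero entries. We show next that more time is needed once $\alpha\ge\alpha^*$.

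### 6.1 A ladder that amplifies triangles

Fix $\alpha\ge\alpha^*$ and $\zeta\in(0,1)$, and let $\bar\zeta=\max\{\zeta,\beta\}$. For an integer $\Delta\ge2$, put $p=1/\Delta$ and
$$\mu_0=\bar\zeta\,\frac{(1-\alpha)p}{1-\alpha p},\qquad \mu_1=\beta^2\,\frac{\alpha^2p}{1-\alpha+\alpha p},\qquad \theta=\frac{\mu_1}{\mu_0}.$$
As $\Delta\to\infty$, the ratio $\theta$ tends to $(\beta\rho)^2/\bar\zeta>1$. Fix $\Delta$ so that $\theta>1$. Then $0<\mu_0<\mu_1<1$. For a large integer $L$, put
$$d=\theta^{L/4},\qquad D=\lceil L\mu_0^{-L}\rceil\ge d,\qquad \delta=\tfrac12\beta^2\theta^{L/2}\mu_0^L.$$

Let $F$ be an undirected tripartite graph with parts $U,X,Y$ of size $N$ and maximum degree at most $d$. We first define an auxiliary graph $G^0$, in which some edges have weight zero. The formula for $p_{i,j,k}$ remains meaningful, and a memory step may use such an edge.

The nodes of $G^0$ are those of $F$, together with $a_2,\dots,a_{2L+1}$, $\bot$ and $q$. Define layers $A_0=X$, $A_1=Y$ and $A_s=\{a_s\}$ for $s\ge2$. The *heavy* edges are as follows.

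- Each $u\in U$ points to its neighbors in $F$, with weight 1.
- For even $s<2L$, each node of $A_s$ points to $a_{s+2}$ with weight $p$ and to $\bot$ with weight $1-p$.
- For odd $s<2L$, each node of $A_s$ points to $a_{s+2}$ with weight 1.
- The nodes $a_{2L}$ and $q$ point to $q$ with weight 1.

The *light* edges have weight zero. They go from $x\in X$ to $y\in Y$ whenever $xy$ is an edge of $F$, and from each node of $A_s$ to $a_{s+1}$ for $1\le s<2L$.

**Lemma 5** *The following statements hold in $G^0$. If $F$ has no triangle, then $\mathbb E_i[\bar\zeta^T]\le\mu_0^L/(1-\alpha)$ for every node $i$ of $F$. If $u\in U$ lies in a triangle, then $\mathbb E_u[\beta^T]\ge2\delta$.*

*Proof* Suppose that a surfer uses its first light edge $(j,k)$ after the edge $(i,j)$. Then $(i,j)$ and $(i,k)$ are distinct heavy edges. Outside $U$, any two such edges include an edge to $\bot$, which meets no light edge. Hence $i\in U$, and $i,j,k$ form a triangle of $F$.

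If $F$ has no triangle, surfers therefore use only heavy edges. A surfer from $Y$ never reaches $q$. A surfer from $x\in X$ must follow $x,a_2,a_4,\dots,a_{2L},q$. Its first step has probability $p\le\mu_0/(\bar\zeta(1-\alpha))$. In each of the next $L-1$ steps, the last two nodes share the out-neighbor $\bot$, so $Z=1-\alpha p$ and the step has probability $\mu_0/\bar\zeta$. Since $T\ge L$, the bound follows for $x$. A surfer from $U$ shares no out-neighbor with the node it first visits. It continues like a surfer started there, so the bound holds for it too.

If $u,x,y$ form a triangle, consider the path $u,x,y,a_2,a_3,\dots,a_{2L},q$, of length $2L+2$. Its first two steps have probabilities at least $1/d$ and $\alpha/d$. Each of the $L$ steps into an even-indexed $a_s$ has probability $\alpha p/(1-\alpha+\alpha p)$. Each of the $L-1$ steps into an odd-indexed $a_s$ has probability $\alpha$. The last step is certain. Thus $\mathbb E_u[\beta^T]\ge\beta^2d^{-2}\mu_1^L=2\delta$. □

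We turn $G^0$ into an ordinary graph $G(F)$ in two ways.

*Weighted version.* Give every light edge weight $D^{-2}$.

*Unweighted version.* Replace each $a_s$ by $D^s$ copies. Replace each edge not ending at $\bot$ by all edges between the copies of its endpoints. Replace $\bot$ by a list of $(\Delta-1)D^{2L}$ nodes without out-edges. For even $s<2L$, every node of layer $s$ points to the first $(\Delta-1)D^{s+2}$ nodes of this list. All edges have weight 1.

The number $n'$ of nodes outside $F$ is $O(L)$ in the weighted version and $2^{O(L^2)}$ in the unweighted version. We take
$$L=\lfloor\gamma_0\log N\rfloor\quad\text{and}\quad L=\lfloor\gamma_0\sqrt{\log N}\rfloor,$$
respectively. The constant $\gamma_0>0$ is chosen so small that $n'\le N\mu_0^L$ for all large $N$. In particular, $n=\Theta(N)$.

**Lemma 6** *For large $N$, both versions of $G(F)$ have the following properties. If $u\in U$ lies in a triangle of $F$, then $r_u\ge\delta$. If $F$ has no triangle, then $r_u\le\delta/4$ for all $u\in U$, and $\Gamma_q(\zeta)/\delta=O(N\theta^{-L/2})$.*

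*Proof* The *class* of a node of $G(F)$ is the node of $G^0$ from which it came. In both versions, light edges carry at most a $1/D$ fraction of the out-weight of any node. The heavy edges are divided among the classes in the same proportions as in $G^0$. So the distribution of the class reached by a first-order step is within $O(1/D)$ of that in $G^0$, in total variation.

Let $(i,j)$ be an edge of $G(F)$ with $O_j\neq\emptyset$, and let $\mathcal K$ be the set of nodes of some class. If $G^0$ has no edge from the class of $j$ to this class, then $\mathcal K\cap O_j=\emptyset$. Otherwise $\mathcal K\cap O_i\subseteq O_j$. For the class $\bot$, this inclusion holds because later layers point to longer initial parts of the list.

It follows that the numbers
$$\sum_{k\in\mathcal K\cap O_j}\big((1-\alpha)p_{j,k}+\alpha p_{i,k}\big)$$
differ from their counterparts in $G^0$ by $O(1/D)$ in total over all classes. The normalizers are at least $1-\alpha$. Hence the class reached by a second-order step is also within $O(1/D)$ in total variation, whichever edge $(i,j)$ was used last.

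Every surfer reaches $q$ or a node without out-edges within $2L+2$ steps. We can therefore couple the surfers in $G(F)$ and $G^0$ so that their values of $T$ differ with probability $O(L/D)=O(\mu_0^L)$. Since $\mu_0^L=o(\delta)$, the claims about $r_u$ follow from Lemma 5 and (12). If $F$ has no triangle, the same facts give $\Gamma_q(\zeta)\le O(N\mu_0^L)+n'=O(N\mu_0^L)$. □

### 6.2 Local algorithms

A *local algorithm* knows the node set and learns about edges only by probes. A probe of any chosen node reveals all edges entering or leaving it, with their weights and first-order probabilities. Each table access of Algorithm 3 can be simulated with one probe, so this model includes Theorem 2(a) and the unweighted case of Theorem 2(b).

**Theorem 5** *Fix one of SR, SS and TP, let $\alpha\ge\alpha^*$, and fix any $\zeta\in(0,1)$. There is $\gamma>0$ such that the following statements hold.*

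*(a) Every local algorithm that answers $\delta$-queries on all weighted graphs makes $\Omega(n^\gamma\,\Gamma_q(\zeta)/\delta)$ expected probes on some arbitrarily large instances.*

*(b) Every local algorithm that answers $\delta$-queries on all unweighted graphs makes $\Omega(2^{\gamma\sqrt{\log n}}\,\Gamma_q(\zeta)/\delta)$ expected probes on some arbitrarily large instances.*

*Proof* Let $N$ be even, and divide $\{1,\dots,N\}$ into pairs. Write $j'$ for the partner of $j$. Let $F_0$ have the edges $u_jx_j$, $x_jy_j$ and $u_jy_{j'}$ for every $j$. It has no triangle.

For a pair $J=\{j,j'\}$, obtain $F_J$ by replacing $u_jy_{j'}$ and $u_{j'}y_j$ with $u_jy_j$ and $u_{j'}y_{j'}$. Then $F_J$ has a triangle. All these graphs have degree $2\le d$ for large $N$. Probes of $G(F_0)$ and $G(F_J)$ give the same answers except at $u_j,u_{j'},y_j,y_{j'}$.

By Lemma 6, the event that $\tilde r_u\ge3\delta/4$ for some $u\in U$ has probability at most $1/3$ on $G(F_0)$ and at least $2/3$ on $G(F_J)$. With the same random choices, the two executions agree until one of these four nodes is probed. On $G(F_0)$, such a probe must therefore occur with probability at least $1/3$.

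The $N/2$ sets of four nodes are disjoint. The expected number of probes on $G(F_0)$ is thus at least
$$N/6=\Omega\big(\theta^{L/2}\,\Gamma_q(\zeta)/\delta\big).$$
The two choices of $L$ give (a) and (b). □

Theorems 2 and 5 together determine the threshold. On weighted graphs, a local algorithm with cost $\Gamma_q(\zeta)\,\mathrm{polylog}(n)/\delta$ for some fixed $\zeta<1$ exists if and only if $\alpha<\alpha^*$. The same equivalence holds on unweighted graphs.

### 6.3 Algorithms with global preprocessing

**Theorem 6** *Under the assumptions of Theorem 5, there is $\gamma>0$ with the following property. Suppose that a data structure can be built in $(n+m)^{1+o(1)}$ time and answers $\delta$-queries on all weighted graphs in expected time $O(n^\gamma\,\Gamma_q(\zeta)/\delta)$. Then triangles in $N$-node graphs of maximum degree at most $N^\gamma$ can be detected, with bounded error, in time almost linear in the input size.*

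*Proof* Use the weighted version of the ladder, and choose $\gamma$ so that $2N^\gamma\le\theta^{L/4}$ for large $N$. Given an input graph, form $F$ from three copies of its node set, joining copies of adjacent nodes that lie in different parts. Then $F$ has maximum degree at most $d$, and it has a triangle exactly when the input does. The graph $G(F)$ has size linear in that of the input.

Build the data structure and run the $\delta$-query for at most $N$ steps. Report a triangle if the query does not finish, or if it returns $\tilde r_u\ge3\delta/4$ for some $u\in U$.

By Lemma 6, a triangle is reported with probability at least $2/3$ when one exists. When none exists, the expected query time is $O(N^{1+\gamma}\theta^{-L/2})=o(N)$. Markov's inequality then bounds the error probability by $1/3+o(1)$. □

We know of no such triangle algorithm; see [1] for the use of sparse triangle detection as a hardness assumption. Theorem 6 is only a reduction, whereas Theorem 5 is unconditional.

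## 7 Conclusions

For the autoregressive model with $\alpha<\alpha^*$, second-order SimRank and SimRank\* can be estimated on every weighted graph with linear preprocessing and a PageRank overlap in place of the factor $\kappa m$. For local algorithms at constant relative error, this range of $\alpha$ is exact. Outside it, the worst-case overhead is polynomial on weighted graphs and $2^{\Theta(\sqrt{\log n})}$ on unweighted graphs. We have not optimized the hidden constants, which grow as $\alpha$ approaches $\alpha^*$, and we have not evaluated the algorithm experimentally. We also make no claim that the factor $\epsilon^{-2}$ is optimal.
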